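\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{propn}{Proposition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{Parallel marginalization Monte Carlo with optimal sequential swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel marginalization exchanges configurations between a Markov chain and a coarser one. Weare showed that the exchange remains exact when the marginal density it requires is estimated from a fixed number of importance samples. Here samples are instead drawn until a random walk built from their weights leaves an interval. The resulting swap satisfies detailed balance with no bound or moment condition on the weights. For every weight distribution and every budget, its acceptance rate, its rejection rate and, after resampling, its Dirichlet form are optimal up to absolute constants among all exact swaps based on independent importance samples. With exact marginals and weights of finite variance, an average of $m$ samples gives a rejection rate of order $1/m$, and the best constant is found. No rule with a fixed sample size improves on order $1/\sqrt m$.
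\end{abstract}

\section{Introduction}
A Markov chain on a large space can be accelerated by trading some of its variables with a chain that samples an approximation to their marginal distribution. The Metropolis probability for this trade contains the true marginal density, which is rarely available. The main result of Weare \cite{weare} is that an average of $M$ importance weights can take its place without disturbing detailed balance. The price is a lower acceptance rate. Even when the coarse chain samples the exact marginal, so that the ideal swap is always accepted, the estimated swap is sometimes rejected. This paper determines how much of that loss is unavoidable.

Weare's swap is a relative of the multiple-try method \cite{liu} and of pseudo-marginal methods \cite{beaumont,ar}. A great deal is now known about such rules when the number of samples is fixed. Performance improves with $M$ \cite{av}, acceptance ratios can be averaged directly \cite{mhaar}, and the limit $M\to\infty$ has been studied quantitatively \cite{caprio,glatt}. The gain from $M$ samples is at most about a factor of $M$ \cite{sherlock,pozza}.

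Exact rules with a random number of samples are the closest earlier work. Lee's $r$-hit kernels \cite{lee} apply to indicator weights. Bernoulli factories implement Barker's rule \cite{glr,stumpf} and closer approximations to the Metropolis rule \cite{agrawal}, but they require a known bound on the estimator. Importance weights for paths are typically unbounded.

The swap introduced here applies to arbitrary weights. It strengthens Weare's result in three ways.
\begin{enumerate}
\item For each $M$ it can be run so as to have exactly the acceptance rate of Weare's swap, without ever using more samples. With exact marginals it uses $o(M)$ samples on average, and $O(\sqrt M)$ if the variance is finite (Propositions \ref{db} and \ref{horizon}).
\item Given any exact rule based on independent importance samples, sequential or not, the new swap with twice its budget accepts at least half as often and rejects at most six times as often. A variant has at least one quarter of its Dirichlet form (Proposition \ref{main}). This is the main result. It requires no assumption on the weights or on the accuracy of the marginals.
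\item With exact marginals, the least rejection rate attainable with $m$ samples on average is asymptotic to $\langle\sigma\rangle^2/m$, where $\langle\sigma\rangle$ is the mean standard deviation of a weight (Proposition \ref{sharp}).
\end{enumerate}
Weare's swap is also shown to have the largest acceptance rate among rules with a fixed sample size, so these gains hold over that entire class.

Several ingredients have antecedents. Huber \cite{huber} used a gambler's ruin walk as a Bernoulli factory, and for indicator weights the walk below is of that kind. Matching two masses at a first passage time is the idea behind extra head schemes \cite{liggett,holroyd}. Suwa and Todo \cite{suwa} reduce rejections by allocating cumulative weights among finitely many states. Detailed balance is verified with an involution, as in \cite{all}. Other borrowed tools are credited where they appear.

The algorithms and their properties occupy the next section. Section 3 evaluates the gains in two bridge sampling problems.

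\section{Parallel marginalization with sequential swaps}
Let $\Pi=\pi_0\times\dots\times\pi_L$ be a product of probability densities on Euclidean spaces of decreasing dimension. A swap involves two adjacent levels, so fix $l$. Write the state at level $l$ as $(x,\tilde x)$ and the state at level $l+1$ as $y$, where $x$ and $y$ lie in the same space. The density $\pi_{l+1}$ approximates
$$
\overline\pi_l(x)=\int\pi_l(x,\tilde x)\,d\tilde x .
$$
A swap moves from $(x,\tilde x,y)$ to $(y,\tilde y,x)$ for some new value $\tilde y$ of the fine variables.

Let $p(\cdot\,|\,x)$ be a reference density such that $\pi_{l+1}(x)p(\tilde x|x)>0$ wherever $\pi_l(x,\tilde x)>0$. Define the weight, with $0/0=0$, and its mean by
$$
w(x,\tilde x)=\frac{\pi_l(x,\tilde x)}{\pi_{l+1}(x)\,p(\tilde x|x)},
\qquad
z(x)=\int w(x,\tilde x)\,p(\tilde x|x)\,d\tilde x=\frac{\overline\pi_l(x)}{\pi_{l+1}(x)} .
$$
The ideal swap is accepted with probability $\min\{1,z(y)/z(x)\}$.

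Samples attached to $x$ are denoted $V^j$ and samples attached to $y$ are denoted $U^j$. Their weights are $W_V^j=w(x,V^j)$ and $W_U^j=w(y,U^j)$. Weare's swap sets $V^1=\tilde x$, draws $V^2,\dots,V^M$ from $p(\cdot|x)$ and $U^1,\dots,U^M$ from $p(\cdot|y)$, and accepts with probability
\begin{equation}\label{weare}
\min\Bigl\{1,\ \sum_{j=1}^M W_U^j\Big/\sum_{j=1}^M W_V^j\Bigr\}.
\end{equation}
It selects $\tilde y$ among the $U^j$ in proportion to their weights, and it always makes $2M-1$ draws.

The new swap has a horizon $M\in\{1,2,\dots,\infty\}$ and a ceiling $H\in(0,\infty]$, at least one of which is finite. Both may be symmetric functions of $(x,y)$.

\begin{alg}[Sequential swap]\label{a1}
Starting from $(x,\tilde x,y)$:
\begin{enumerate}
\item Set $V^1=\tilde x$ and $j=1$. Draw $S$ uniformly from $(0,W_V^1)$.
\item If $S>H$, reject.
\item Draw $U^j$ from $p(\cdot|y)$ and subtract $W_U^j$ from $S$. If now $S<0$, accept and move to $(y,U^j,x)$.
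\item If $j=M$, reject. Otherwise draw $V^{j+1}$ from $p(\cdot|x)$, add $W_V^{j+1}$ to $S$, increase $j$ by one and return to step 2.
\end{enumerate}
\end{alg}

Acceptance or rejection ends the run, and rejection leaves the state unchanged. The run ends almost surely. Indeed, a random walk leaves $[0,H]$ unless its increments vanish. In that case all the weights equal one constant and the first round is decisive. Unknown normalizing constants multiply all weights by a common factor, and so change only the unit in which $H$ is measured.

Correlated samples are also allowed. Suppose that $M<\infty$ and that $U^1,V^2,U^2,\dots$ are drawn from arbitrary conditional densities given $x$, $y$ and the earlier samples. Let $P_{x,y}$ be the product of $p(V^1|x)$ and these densities. If $S$ becomes negative in round $n$, accept with probability
\begin{equation}\label{corr}
\min\Bigl\{1,\ \frac{P_{y,x}(U^n,V^n,\dots,U^1,V^1)}{P_{x,y}(V^1,U^1,\dots,V^n,U^n)}\Bigr\}
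\end{equation}
and reject otherwise. For independent draws \eqref{corr} equals one.

\begin{propn}\label{db}
Algorithm \ref{a1} and its correlated version are reversible with respect to $\Pi$.
\end{propn}
\begin{proof}
It suffices to consider acceptance in a given round $n\le M$. Under $\Pi$ the density of $(x,V^1,y)$ is $\pi_{l+1}(x)\pi_{l+1}(y)p(V^1|x)W_V^1$. The initial value $s_0$ of $S$ has conditional density $1/W_V^1$, which cancels the last factor. Let $s_1,\dots,s_{2n-2}$ be the later values of $S$, up to the one from which $W_U^n$ is subtracted. Accepted runs have density
\begin{equation}\label{dens}
\pi_{l+1}(x)\pi_{l+1}(y)\min\bigl\{P_{x,y}(V^1,\dots,U^n),\,P_{y,x}(U^n,\dots,V^1)\bigr\}
\end{equation}
on the set
\begin{equation}\label{set}
s_0<W_V^1,\qquad s_0,\dots,s_{2n-2}\in[0,H],\qquad s_{2n-2}<W_U^n .
\end{equation}
Now exchange $x$ and $y$, reverse the list of samples, and replace $s_0$ by $s_{2n-2}$. For fixed samples $s_{2n-2}$ is a translate of $s_0$, so this map preserves Lebesgue measure. The reversed run visits $s_{2n-2},\dots,s_0$ in that order. The map is therefore an involution which preserves both \eqref{dens} and \eqref{set}. It exchanges the initial state $(x,V^1,y)$ with the final state $(y,U^n,x)$.
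\end{proof}

From here on the draws are independent. In that case the proof applies unchanged to reference laws without densities.

\subsection{Acceptance probabilities and cost}
Fix $x\ne y$. Write $F=p(\cdot|x)$ and $G=p(\cdot|y)$, and let $W_V$ and $W_U$ be the weights of independent draws from $F$ and $G$. Their means are $z=z(x)$ and $z'=z(y)$. Their standard deviations, possibly infinite, are $\sigma=\sigma(x)$ and $\sigma'=\sigma(y)$. A subscript $H$ denotes the same quantity for the truncated weights. For example, $z_H=\E\min\{W_V,H\}$.

For any swap rule let $N$ be the number of draws. With $\tilde x$ distributed according to $\pi_l(\cdot|x)$, put
$$
J=z\,\Prob[\text{accept}\,|\,x,y],\qquad C(x,y)=z\,\E[N\,|\,x,y].
$$
Invariance of $\Pi$ makes $J$ symmetric in $x$ and $y$. Define also
$$
R=\tfrac12(z+z')-J,\qquad c=\tfrac12\bigl(C(x,y)+C(y,x)\bigr).
$$
Let $\langle\cdot\rangle$ denote the average over independent $x$ and $y$ drawn from $\pi_{l+1}$. Under $\Pi$ the pair $(x,y)$ has density $z(x)\pi_{l+1}(x)\pi_{l+1}(y)$. Thus $\langle J\rangle$, $\langle R\rangle$ and $\langle c\rangle$ are the acceptance rate, the rejection rate and the mean number of draws in equilibrium. The ideal swap has $J=\min\{z,z'\}$.

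Let $a_M$ be the acceptance probability of Weare's swap given $(x,y)$. Since $\pi_l(\cdot|x)=wF/z$, symmetrizing \eqref{weare} in the $V^j$ gives
\begin{equation}\label{aM}
z\,a_M=\E\min\Bigl\{\frac1M\sum_{j=1}^MW_V^j,\ \frac1M\sum_{j=1}^MW_U^j\Bigr\},
\end{equation}
where now all the $V^j$ have law $F$.

\begin{propn}\label{horizon}
Let $H=\infty$ and $M<\infty$. Given $(x,y)$ with $z>0$, Algorithm \ref{a1} accepts with probability exactly $a_M$. It makes at most $2M-1$ draws, and
$$
\E[N\,|\,x,y]=1+2\sum_{n=1}^{M-1}(1-a_n).
$$
\end{propn}
\begin{proof}
Let $D_k=\sum_{j\le k}(W_V^j-W_U^j)$. After the $k$th subtraction, $S=s_0-W_V^1+D_k$. The values of $s_0\in(0,W_V^1)$ for which none of the first $n$ rounds accepts therefore form an interval of length $(\min_{1\le k\le n}D_k)^+$. Hence $z$ times the probability of this event is $\E(\min_{1\le k\le n}D_k)^+$, where $V^1$ has law $F$. It will be shown that
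\begin{equation}\label{cycle}
\E\bigl(\min_{1\le k\le n}D_k\bigr)^+=\frac1n\,\E D_n^+ .
\end{equation}
By \eqref{aM} the right side is $z(1-a_n)$. All the assertions then follow, because a run of $n$ rounds makes $2n-1$ draws.

Identity \eqref{cycle} is a classical consequence of the cycle lemma \cite{spitzer,takacs}. To prove it, extend the first $n$ increments periodically and put
$$
T_j=\bigl(\min_{j<k\le j+n}D_k-D_j\bigr)^+ .
$$
If $D_n\le0$, every $T_j$ vanishes. If $D_n>0$, let $I_j=\min_{k\ge j}D_k$. Then $T_j=(I_{j+1}-D_j)^+=I_{j+1}-I_j$ and $I_n=I_0+D_n$. In both cases $T_0+\dots+T_{n-1}=D_n^+$, and the $T_j$ have a common law.
\end{proof}

If $z=z'$, the law of large numbers gives $a_n\to1$, so the expected number of draws is $o(M)$. If $z=z'=1$, then $1-a_n\le\frac12\sqrt{(\sigma^2+\sigma'^2)/n}$, and the expected number is at most $1+2\sqrt{(\sigma^2+\sigma'^2)M}$.

A ceiling controls the cost more directly, whatever the law of the weights.

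\begin{propn}\label{ceiling}
Let $M=\infty$ and $H<\infty$. Then Algorithm \ref{a1} has $c\le H$. More precisely, the draws from $F$ and the draws from $G$ each contribute at most $H$ to $2c$. Moreover,
\begin{equation}\label{half}
J\ge\tfrac12\min\{z_H,z_H'\}
\end{equation}
and
\begin{equation}\label{second}
2(H-J)\bigl(\min\{z,z'\}-J\bigr)\le\sigma^2+\sigma'^2 .
\end{equation}
Inequality \eqref{second} also holds with $z_H,z'_H,\sigma_H,\sigma'_H$ in place of $z,z',\sigma,\sigma'$.
\end{propn}
\begin{proof}
Multiply the law of the run from $x$ to $y$ by $z$. On $[0,H]$, let $g_j$ and $h_j$ be the resulting densities of $S$ at the moments when $U^j$ and $V^{j+1}$ are drawn. Then $g_1(s)=\Prob[W_V>s]$ and
\begin{align*}
h_j(s)&=\E[g_j(s+W_U);\ s+W_U\le H],\\
g_{j+1}(s)&=\E[h_j(s-W_V);\ W_V\le s].
\end{align*}
Consider a walk from $s$ which alternately subtracts a copy of $W_V$ and adds a copy of $W_U$. By induction, $g_j(s)$ is the probability that it first leaves $[0,H]$ at its $j$th subtraction, if it begins with a subtraction. The same is true of $h_j(s)$ if it begins with an addition. Thus $g=\sum g_j$ and $h=\sum h_j$ are probabilities of exit through the bottom. They take values in $[0,1]$ and are nonincreasing in $s$.

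Let $g'$ and $h'$ be the corresponding functions for the run from $y$ to $x$. After the reflection $s\mapsto H-s$ they become probabilities that the same walk exits through the top. Therefore
$$
h(s)+g'(H-s)\le1,\qquad g(s)+h'(H-s)\le1 .
$$
The integrals of the left sides over $[0,H]$ count the draws from $F$ and from $G$ respectively. This proves the bound on the cost.

Let $Q$ and $Q'$ be variables in $[0,H]$, independent of the weights, with $\Prob[Q>s]=h(s)$ and $\Prob[Q'>s]=g(s)$ for almost every $s$. Summing the recursions gives the equalities in law
\begin{equation}\label{dam}
Q'\overset{d}{=}\min\{Q+W_V,H\},\qquad Q\overset{d}{=}(Q'-W_U)^+ .
\end{equation}
These are the equilibrium equations of Moran's dam \cite{moran}, reached through Siegmund's duality \cite{siegmund}. Also
$$
J=\int_0^Hg(s)\,\Prob[W_U>s]\,ds=\E\min\{Q',W_U\}=\E Q'-\E Q .
$$
The variables $O=(Q+W_V-H)^+$ and $O'=(W_U-Q')^+$ thus have means $z-J$ and $z'-J$. Truncating the weights at $H$ changes neither \eqref{dam} nor $J$, so all of this holds for the truncated weights as well.

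For truncated weights, $O\le QW_V/H$ and $O'\le(H-Q')W_U/H$. If $z_H$ and $z'_H$ are positive, it follows that
$$
\Bigl(1-\frac J{z_H}\Bigr)+\Bigl(1-\frac J{z_H'}\Bigr)\le\frac{\E Q+H-\E Q'}{H}\le1 .
$$
This gives \eqref{half}, which is trivial in the remaining case.

For \eqref{second}, assume that the variances are finite and, by symmetry, that $z\le z'$. Equations \eqref{dam} give
\begin{align*}
\E(Q+W_V)^2&=\E Q'^2+2H\,\E O+\E O^2,\\
\E(Q'-W_U)^2&=\E Q^2+\E O'^2 .
\end{align*}
Add these identities and substitute $\E Q'=\E Q+J$. By Jensen's inequality,
\begin{align*}
2H(z-J)&=2(z-z')\E Q-2z'J+\E W_V^2+\E W_U^2-\E O^2-\E O'^2\\
&\le\sigma^2+\sigma'^2+z^2+z'^2-2z'J-(z-J)^2-(z'-J)^2\\
&=\sigma^2+\sigma'^2+2J(z-J).
\end{align*}
The same calculation applies to the truncated weights.
\end{proof}

In the last line $2J(z-J)\le z^2/2\le zz'/2$, and $\langle zz'\rangle=1$. A constant ceiling $H=m$ therefore costs at most $m$ draws on average, and its acceptance rate falls short of the ideal one by at most
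$$
\frac{\langle\sigma^2\rangle+1/4}{m}.
$$
This holds however inaccurate $\pi_{l+1}$ may be.

The fine variables produced by Algorithm \ref{a1} can depend on the old ones. The dependence is removed by rejection sampling with an envelope that need not dominate, a device from \cite{tierney}. To \emph{resample at $x$}, draw independent pairs $V\sim p(\cdot|x)$ and $S\sim\mathrm{Uniform}(0,H)$ until $S<w(x,V)$.

\begin{alg}[Sequential swap with resampling]\label{a2}
Starting from $(x,\tilde x,y)$, with $H<\infty$:
\begin{enumerate}
\item With probability $1-\min\{1,H/w(x,\tilde x)\}$, stop and keep the present state.
\item Resample at $x$. From the resulting $S$, run steps 2--4 of Algorithm \ref{a1} with $M=\infty$.
\item If the run accepts, exchange $x$ and $y$. In either case, obtain the new fine variables by resampling at the coarse state now held by level $l$.
\end{enumerate}
\end{alg}

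Let $F_H$ and $G_H$ be the probability laws proportional to $\min\{w,H\}F$ and $\min\{w,H\}G$. The Dirichlet form of a move $Y^0\to Y^1$ is
$$
\mathcal E(f)=\tfrac12\,\E\bigl(f(Y^1)-f(Y^0)\bigr)^2,\qquad Y^0\sim\Pi .
$$
Fix the other levels and the unordered pair $\{x,y\}$. What remains of the state space consists of two fibers, $\{(x,\cdot,y)\}$ and $\{(y,\cdot,x)\}$. On them $\Pi$ is proportional to the measure $\omega$ which equals $wF$ on the first and $wG$ on the second. Let $e(f)$ be the integral of $(f(Y^1)-f(Y^0))^2$ when $Y^0$ is distributed according to $\omega$. Then $\mathcal E(f)$ is an integral of $e(f)$ against a measure that does not depend on the swap rule.

\begin{propn}\label{resample}
Algorithm \ref{a2} is reversible with respect to $\Pi$, has the same $J$ as Algorithm \ref{a1} with $M=\infty$, and has $c\le3H$. For $f\in L^2(\omega)$,
$$
e(f)=2\Sigma+2J\Delta^2,
$$
where $\Sigma=z_H\mathrm{Var}_{F_H}f+z_H'\mathrm{Var}_{G_H}f$ and $\Delta=F_Hf-G_Hf$. Terms with a zero coefficient are omitted.
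\end{propn}
\begin{proof}
On the first fiber, the part of $\omega$ that survives step 1 is $z_HF_H$. Resampling returns $V\sim F_H$ and a value $S$ with density $\Prob[W_V>s]/z_H$ on $(0,H)$. The run then accepts with probability $J/z_H$. Among surviving runs, the joint measure of the initial and final states is therefore
$$
J\,(F_H\otimes G_H+G_H\otimes F_H)+(z_H-J)\,F_H\otimes F_H+(z_H'-J)\,G_H\otimes G_H .
$$
This measure is symmetric and yields the formula for $e(f)$.

Resampling at $x$ takes $H/z_H$ draws on average. In each of steps 2 and 3 it is applied to a total mass $z_H$. The same holds at $y$, so resampling adds at most $4H$ to $2c$.
\end{proof}

\subsection{Optimality}
The competing rules must now be specified. A \emph{rule} starts from $(x,\tilde x,y)$ and takes independent draws, one at a time, from $F$ or $G$. Its decisions may use the initial state, the function $w$, the earlier draws and auxiliary randomness. It has no other access to $F$ and $G$. It ends either by exchanging $x$ and $y$ and adopting one of the draws from $G$, or by keeping $x$ together with $\tilde x$ or one of the draws from $F$.

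A rule is \emph{exact} if, for each pair $x\ne y$ and all probability laws $F,G$ under which the weights are integrable, it stops almost surely and preserves $\omega$. Reversibility is not required. Weare's swap \eqref{weare} and Algorithms \ref{a1} and \ref{a2} are exact in this sense. Methods that exploit the form of the densities, for example by quadrature or annealing, are outside this class.

When the sample size is fixed, \eqref{weare} cannot be improved.

\begin{propn}\label{fixed}
If an exact rule never makes more than $M-1$ draws at the current coarse state or more than $M$ at the proposed one, then $J\le z\,a_M$.
\end{propn}
\begin{proof}
Generate all the draws in advance, with $V^1=\tilde x$. Then $J=\E[W_V^1\,\alpha]$ under $F^M\otimes G^M$, where $\alpha\in[0,1]$ is a function of the samples that does not depend on $F$ or $G$. Symmetrizing in the $V^j$ and in the $U^j$ gives $J=\E\beta$, with $\beta\le M^{-1}\sum W_V^j$. The reverse move likewise gives $J=\E\beta'$, with $\beta'\le M^{-1}\sum W_U^j$.

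As in \cite{halmos}, restrict $F$ and $G$ to arbitrary finite sets. The two expectations are polynomials in the masses of $F$ and $G$, homogeneous of degree $M$ in each group. They agree, so their coefficients agree. The coefficients are positive multiples of the values of $\beta$ and $\beta'$. Hence $\beta=\beta'$, and \eqref{aM} completes the proof.
\end{proof}

Sequential rules obey two weaker constraints. The first limits how often a rule can reach a given set. The second is an information inequality in the spirit of Wolfowitz \cite{wolfowitz}.

\begin{propn}\label{lower}
Consider an exact rule and a pair $x\ne y$ with $c<\infty$.
\begin{enumerate}
\item[(a)] Let $H\ge2c$. Start the rule from $\omega$, and let $\mu$ be the joint measure of the initial and final states on the event that a new draw is adopted. Both marginals of $\mu$ are at most $z_HF_H$ on the first fiber and $z_H'G_H$ on the second. In particular, $J\le\min\{z_H,z_H'\}$.
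\item[(b)] Let $\phi$ and $\chi$ be bounded, with $F\phi=G\chi=0$ and $F\phi^2,G\chi^2\le1$. Put $b=F(w\phi)$, $q=F(w\phi^2)$, $b'=G(w\chi)$ and $q'=G(w\chi^2)$. Then
$$
(b+b')^2\le2R\,(2c+q+q').
$$
\end{enumerate}
\end{propn}
\begin{proof}
(a) The second marginal is at most $\omega$, by invariance. By Wald's identity, the number of draws from $F$ that fall in a set $A$ has integral at most $2cF(A)$. On the first fiber the second marginal thus has density at most $\min\{w,H\}$ with respect to $F$. The other fiber is treated in the same way. Runs excluded from $\mu$ do not change the state, so invariance forces the two marginals to coincide.

(b) If $z=0$, then $J=b=0$ and the claim follows from $b'^2\le z'q'$. The case $z'=0$ is the same, so suppose that $z,z'>0$. For small $\theta\ge0$, replace $F$ by $(1+\theta\phi)F$ and $G$ by $(1-\theta\chi)G$. The mean weights become $z_\theta=z+\theta b$ and $z'_\theta=z'-\theta b'$. Let $\rho_\theta$ and $\rho'_\theta$ be the rejection probabilities in the two directions, and omit the subscript when $\theta=0$. Exactness gives $z_\theta(1-\rho_\theta)=z'_\theta(1-\rho'_\theta)$, so that
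\begin{equation}\label{bal}
\theta(b+b')=(z_\theta\rho_\theta-z\rho)-(z'_\theta\rho'_\theta-z'\rho').
\end{equation}

The following standard inequality will be used \cite[Lemma 1]{kaufmann}. Suppose that an experiment samples adaptively from finitely many laws and stops almost surely, and that each law is replaced by an equivalent one. For any event decided by the experiment, the binary relative entropy $\mathrm{kl}$ of its original probability with respect to its new one is at most a sum over the laws. Each term is the original expected number of samples from a law times the relative entropy of that law with respect to its replacement.

Here each draw has relative entropy at most $\theta^2/2+O(\theta^3)$. The initial value $\tilde x$ is a single sample from $wF/z$. Its law is multiplied by $(1+\theta\phi)/(1+\theta b/z)$, which contributes $\frac12\theta^2(q/z-b^2/z^2)+O(\theta^3)$. With $C=C(x,y)$, therefore,
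$$
\mathrm{kl}(\rho,\rho_\theta)\le\frac{\theta^2}{2z}\bigl(C+q-b^2/z\bigr)+O(\theta^3).
$$
Expanding the left side gives
$$
z\,|\rho_\theta-\rho|\le\theta\sqrt{z\rho(1-\rho)(C+q-b^2/z)}+o(\theta).
$$
This also holds for $\rho\in\{0,1\}$, since then $|\rho_\theta-\rho|\le\mathrm{kl}(\rho,\rho_\theta)$. By the Cauchy--Schwarz inequality,
\begin{align*}
|z_\theta\rho_\theta-z\rho|
&\le\theta\Bigl(|b|\rho+\sqrt{z\rho(1-\rho)(C+q-b^2/z)}\Bigr)+o(\theta)\\
&\le\theta\sqrt{z\rho\,(C+q)}+o(\theta).
\end{align*}
Insert this bound and its counterpart for the other direction into \eqref{bal}, and let $\theta\to0$. Since $z\rho+z'\rho'=2R$, one more application of the Cauchy--Schwarz inequality proves the claim.
\end{proof}

The sequential swap meets both constraints up to absolute constants. This is the main result.

\begin{propn}\label{main}
Let $J$, $R$, $c$ and $\mathcal E$ belong to any exact rule, and let $H(x,y)$ be a finite, positive, symmetric function with $H\ge2c$. Algorithm \ref{a1} with ceiling $H$ and $M=\infty$ has cost at most $H$. At every pair its acceptance and rejection satisfy
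$$
J^*\ge\tfrac12J,\qquad R^*\le6R .
$$
Algorithm \ref{a2} has cost at most $3H$ and satisfies the same two inequalities. In addition, its Dirichlet form satisfies
$$
\mathcal E^*(f)\ge\tfrac14\,\mathcal E(f)\qquad\text{for all }f\in L^2(\Pi).
$$
\end{propn}
\begin{proof}
The costs were bounded in Propositions \ref{ceiling} and \ref{resample}. Put $\zeta=\min\{z_H,z_H'\}$. Proposition \ref{lower}(a) and \eqref{half} give $J\le\zeta\le2J^*$.

Every accepted swap requires a draw, so $J\le c\le H/2$. If $J^*\ge H/2$, then $R^*\le R$. Otherwise let $\Gamma=\sigma_H^2+\sigma_H'^2$ and $\gamma=\Gamma/H$. The truncated form of \eqref{second} gives $\zeta-J^*\le\gamma$, and hence
$$
R^*\le R+\gamma .
$$
It remains to show that $\gamma\le5R$, and one may assume that $\Gamma>0$. The truncated mass $t=z+z'-z_H-z_H'$ is at most $2R$, because $J\le\zeta$. Apply Proposition \ref{lower}(b) with
$$
\phi=\frac{\min\{w,H\}-z_H}{\sqrt\Gamma},\qquad
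\chi=\frac{\min\{w,H\}-z_H'}{\sqrt\Gamma}.
$$
The functions $(w-H)^+$ and $\min\{w,H\}$ both increase with $w$, so their covariance is nonnegative and $b+b'\ge\sqrt\Gamma$. Writing $w=\min\{w,H\}+(w-H)^+$ gives $q+q'\le H+tH^2/\Gamma$. Thus
$$
\Gamma\le2R\,(2H+tH^2/\Gamma).
$$
It follows that $\gamma^2\le4R\gamma+4R^2$, so $\gamma\le(2+2\sqrt2)R\le5R$.

For the Dirichlet form, let $\bar f$ equal $F_Hf$ on the first fiber and $G_Hf$ on the second. For any two states $Y^0$ and $Y^1$,
$$
\bigl(f(Y^1)-f(Y^0)\bigr)^2\le4(f-\bar f)^2(Y^0)+4(f-\bar f)^2(Y^1)+2\bigl(\bar f(Y^1)-\bar f(Y^0)\bigr)^2 .
$$
Integrate against $\mu$, which gives mass $2J$ to changes of fiber. By Propositions \ref{lower}(a) and \ref{resample},
$$
e(f)\le8\Sigma+4J\Delta^2\le8\Sigma+8J^*\Delta^2=4e^*(f).
$$
Integration over the pair and the other levels finishes the proof.
\end{proof}

Swaps must be combined with moves within the levels to produce an ergodic chain. Suppose that a reversible exact swap is mixed with any reversible kernel for those moves. Dirichlet forms add under mixing. Replacing the swap by Algorithm \ref{a2}, with $H$ as above, therefore retains at least one quarter of the spectral gap of the whole chain.

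When the marginals are exact, every rejection is caused by estimation. In this case the optimum can be found with its constant.

\begin{propn}\label{sharp}
Suppose that $\pi_{l+1}=\overline\pi_l$ and $\langle\sigma\rangle<\infty$. Let $r(m)$ be the infimum of $\langle R\rangle$ over exact rules with $\langle c\rangle\le m$. Then
$$
\lim_{m\to\infty}m\,r(m)=\langle\sigma\rangle^2 .
$$
This value is approached by Algorithm \ref{a1} applied to batches of samples. If $\sigma$ is constant, Algorithm \ref{a1} itself attains it, with $H=m$ and $M=\infty$. In contrast, the rules of Proposition \ref{fixed} satisfy
$$
\liminf_{M\to\infty}\sqrt M\,\langle R\rangle\ge\langle\sigma\rangle/\sqrt\pi .
$$
\end{propn}
\begin{proof}
Here $z\equiv1$. For $K\ge1$, apply Proposition \ref{lower}(b) using at each coarse state the function
$$
\frac{\min\{w,K\}-z_K}{\max\{\sigma_K,1/K\}} .
$$
Then $q\le K^4$ and $b\ge(\sigma_K-1/K)^+$. Taking square roots, averaging and using the Cauchy--Schwarz inequality gives $\langle b\rangle^2\le\langle R\rangle(m+K^4)$. Let $m\to\infty$ and then $K\to\infty$. Since $\sigma_K\to\sigma$, Fatou's lemma yields $\liminf m\,r(m)\ge\langle\sigma\rangle^2$.

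For the upper bound, fix $\eta>0$ and put $n(x)=1+\lfloor\sigma(x)/\eta\rfloor$. Treat a batch of $n(x)$ independent draws at $x$ as one sample, whose weight is the average of their weights. Form the current batch by placing $\tilde x$ at a uniformly chosen position among $n(x)-1$ new draws. Its law is the reference law of a batch multiplied by the batch weight, so Propositions \ref{db} and \ref{ceiling} apply to batches.

On acceptance, choose $\tilde y$ from the accepted batch in proportion to the weights. Given the current batch, the position of $\tilde x$ is also distributed in proportion to the weights. The accepted moves are thus still symmetric, and the rule is exact.

A batch weight has variance at most $\eta\sigma$. For a constant ceiling $H>1$, Proposition \ref{ceiling} and $J\le1$ give
$$
\langle R\rangle\le\frac{\eta\langle\sigma\rangle}{H-1},\qquad
\langle c\rangle\le(H+1)\bigl(1+\langle\sigma\rangle/\eta\bigr).
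$$
Choosing $H$ so that the second bound equals $m$ shows that $\limsup m\,r(m)\le\langle\sigma\rangle(\langle\sigma\rangle+\eta)$. Now let $\eta\to0$. If $\sigma$ is constant, \eqref{second} gives $R\le\sigma^2/(m-1)$ without batches.

Finally, Proposition \ref{fixed} gives $R\ge\E D_M^+/M$. By the central limit theorem,
$$
\liminf_{M\to\infty}\frac{\E D_M^+}{\sqrt M}\ge\sqrt{\frac{\sigma^2+\sigma'^2}{2\pi}}\ge\frac{\sigma+\sigma'}{2\sqrt\pi},
$$
and Fatou's lemma completes the proof.
\end{proof}

\section{Examples}
Two bridge problems illustrate the size of the gain. They are Gaussian so that the weights are explicit, and the comparisons are between rules that use the same reference density. Level $l$ records a path on a mesh of width $\triangle$, and level $l+1$ omits alternate points. Both levels use the exact law of the bridge, so $z\equiv1$.

\subsection{Bridge sampling with a neglected drift}
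Let $dZ=\beta t\,dt+dB$ on $[0,T]$, where $B$ is a Brownian motion, and fix both endpoints. As in \cite{weare}, the reference density places each omitted point at the average of its neighbors plus Gaussian noise of variance $\triangle/2$. The true conditional mean differs from this average by $-\beta\triangle^2/2$. There are $T/(2\triangle)$ omitted points, so at every coarse state the weight has the law of
$$
W=\exp(\lambda\xi-\lambda^2/2),\qquad\lambda^2=\beta^2T\triangle^2/4,
$$
with $\xi$ standard normal. The weight is unbounded when $\beta\ne0$. With $H=m>1$, Algorithm \ref{a1} rejects with probability at most $(e^{\lambda^2}-1)/(m-1)$. This is asymptotically optimal by Proposition \ref{sharp}.

The gain is greater for long paths. Let $\Phi$ be the normal distribution function. Since $\E\min\{W,1\}=2\Phi(-\lambda/2)$, the choice $H=1$ gives an acceptance rate of at least $\Phi(-\lambda/2)$ with at most one draw on average. By Proposition \ref{fixed}, \eqref{aM} and subadditivity of the minimum in each argument, a rule with fixed sample size has acceptance rate at most
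$$
M\,\E\min\{W_V,W_U\}=2M\,\Phi(-\lambda/\sqrt2).
$$
To match the sequential swap as $T\to\infty$, it needs $M\ge(2^{-1/2}+o(1))\,e^{\lambda^2/8}$, which is exponential in $T$. The saving comes from step 2 of Algorithm \ref{a1}, which rejects most attempts from states of large weight before any draw is made. Linked importance sampling \cite{neal} exploits the overlap of two densities in a related way.

\subsection{Bridge sampling with a misspecified volatility}
Now take a Brownian bridge with two omitted points. Suppose that the reference variance is $\kappa$ times the true one, with $0<\kappa<1/2$. Then $W=\kappa\exp((1-\kappa)|\xi|^2/2)$, with $\xi$ standard normal in the plane. Hence
$$
\Prob[W>t]=(\kappa/t)^\alpha\quad(t\ge\kappa),\qquad\alpha=\frac1{1-\kappa}\in(1,2),
$$
and the variance is infinite. With $H=m>1$, the truncated form of \eqref{second} gives
$$
\langle R\rangle\le\E(W-m)^++\frac{\E\min\{W,m\}^2}{m-1}=O(m^{1-\alpha}).
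$$
This order is optimal. Proposition \ref{lower}(a) and Jensen's inequality give $\langle R\rangle\ge\E(W-2m)^+$ for every exact rule with $\langle c\rangle\le m$.

For a fixed sample size, $\langle R\rangle\ge\E|D_M|/(2M)$. The increments of $D_M$ are independent and symmetric. Conditioning on their absolute values shows that $\E|D_M|\ge\E\max_j|W_V^j-W_U^j|$, which is of order $M^{1/\alpha}$. When $\kappa=1/3$, for example, a rejection rate $\varepsilon$ takes order $\varepsilon^{-2}$ sequential draws, but at least order $\varepsilon^{-3}$ draws if their number is fixed.

\section{Conclusion}
A first passage rule can replace the fixed averages in the swap move of parallel marginalization while preserving detailed balance. For arbitrary weights it is optimal up to absolute constants among exact rules based on independent importance samples. With exact marginals and finite variance it also yields the best asymptotic constant.

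The costs here are expected numbers of draws in equilibrium, and the draws are made sequentially. A fixed sample size may still be preferable on parallel hardware. The lower bounds take the reference density as given. A better reference density can be used within Algorithms \ref{a1} and \ref{a2}, and the same propositions then apply to its weights.

\end{document}
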